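\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\K}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Normal}{\mathsf N}
\newcommand{\Otilde}{\widetilde O}
\newcommand{\veps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\D}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\norm}[1]{\lVert#1\rVert}
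\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Sampling spectrahedra in $d^{2/3}$ steps of a lifted Dikin walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an exponential distribution on a $d$-dimensional spectrahedron can be sampled with a sublinear number of interior-point iterations.
In near-isotropic position and from a warm start, a non-reversible version of the Dikin walk needs $\Otilde(d^{2/3})$ iterations, with polylogarithmic dependence on the size of the matrix inequality, the warmness, and the inverse accuracy.
For truncated cones of $n\times n$ positive-semidefinite matrices this is $\Otilde(n^{4/3})$, the cube root of the recent $\Otilde(n^4)$ bound of Chen and Kook.
The proof rests on two results that hold beyond spectrahedra.
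The first is an accelerated mixing bound for random local metrics, which makes no assumption on their derivatives.
The second is a lower bound on the Gaussian measure of the symmetrization of a convex body about a typical point.
\end{abstract}

\section{Introduction}

A spectrahedron is the feasible region of a semidefinite program,
\[
 \K=\Bigl\{x\in\R^d: A_0+\sum_{i=1}^d x_iA_i\succeq0\Bigr\},\qquad A_0,\dots,A_d\in\mathbb S^m .
\]
Examples include polytopes, intersections of ellipsoids, and sets of density matrices or correlation matrices under linear constraints.
Interior-point methods minimize a linear function over $\K$ in $\Otilde(\sqrt m)$ Newton steps~\cite{NN94}. Weighted barriers reduce this to $\Otilde(\sqrt d)$, as shown by Lee and Sidford for polytopes~\cite{LS19} and by Song and Zhang in general~\cite{SZ26}.
Interior-point sampling asks how much of this efficiency survives when the goal is a random point of $\K$.

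For polytopes, the Dikin walk of Kannan and Narayanan~\cite{KN12} takes $\Otilde(md)$ steps from a warm start.
Work on weighted metrics~\cite{CDWY18,LLV20,KV24,Koo26} led to the $\Otilde(d^2)$ bound of Chen and Kook~\cite{CK26}.
They control the Metropolis filter on average under the stationary law, which lets them work with first derivatives of the metric only.
Their bound also covers truncated positive-semidefinite (PSD) cones, where it improves on~\cite{Nar16,KV24}.
Other samplers for polytopes are faster when $m$ is small. Riemannian Hamiltonian Monte Carlo takes $\Otilde(md^{2/3})$ or $\Otilde(m^{1/3}d^{4/3})$ steps~\cite{LV18,GKV24}, and the proximal sampler of Gu, Shi, Tian, and Yang takes $\Otilde(m)$ steps, even from a cold start~\cite{GSTY26}.

All these bounds are at least linear in $d$, and the known methods meet two obstacles at that level.
Barrier-based samplers pay for the isoperimetry of their metric, which is bounded through a barrier or symmetry parameter of order at least $d$.
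Euclidean samplers have nearly dimension-free isoperimetry in isotropic position~\cite{Kla23}, but they pay for the boundary.
The Ball walk and In-and-Out take $\Otilde(d^2)$ steps~\cite{KLS97,KVZ26}.
Reflected dynamics with momentum relax in polylogarithmic time~\cite{LPST26}, but on the cube they reflect about $d$ times per unit time.

We pass below $d$ by combining the two geometries.
Our walk is ballistic and Euclidean in most directions, with step size $\tau$. It uses a Dikin metric only in the directions that the boundary blocks at this scale.
Theorem~\ref{thm:mixing} shows that, for an isotropic target, it mixes in $\Otilde(\tau^{-1}+\bar\nu)$ steps, where $\bar\nu$ is a symmetry parameter of the Dikin part alone.
As in~\cite{CK26}, the main hypotheses need only hold with high probability under the stationary law.
Theorem~\ref{thm:geometry} shows, in terms of Gaussian measure, that only $\Otilde(1+\tau^2d^2)$ directions are blocked at a typical point of any isotropic convex body.
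For spectrahedra we compute a metric whose parameter $\bar\nu$ has this size.
The choice $\tau=d^{-2/3}$ then gives our main result, Theorem~\ref{thm:main}.
To our knowledge, it is the first sublinear iteration bound for sampling general spectrahedra. Table~\ref{tab} compares it with earlier work.

\begin{table}[t]
\centering\small
\caption{Iteration counts in ambient dimension $d$, up to polylogarithmic factors.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Sampler & Domain & Start & One iteration & Iterations\\
\midrule
Ball walk, In-and-Out \cite{KLS97,KVZ26} & convex bodies & warm, rounded & membership & $d^2$\\
Weighted Dikin walk \cite{CK26} & polytopes, PSD cones & warm & Newton & $d^2$\\
Proximal sampler \cite{GSTY26} & polytopes & cold & Newton & $m$\\
Theorem~\ref{thm:main} & spectrahedra & warm, rounded & Newton & $d^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

Our bound assumes that the target has been rounded, which~\cite{CK26} does not. Rounding and the generation of a warm start are one-time, polynomial-time computations~\cite{LV07,JLLV26}, and we do not count their cost.
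We count Newton-type iterations, each of which costs much more than a membership query.
We do not reach the $\Otilde(\sqrt d)$ rate of optimization.

\paragraph{Related techniques.}
We obtain the local metric from adaptively chosen Gaussian observations of the current point. This device appears in Neal's crumb method~\cite{Nea03} and in stochastic localization~\cite{Eld13}, and the proximal sampler~\cite{LST21} is its non-adaptive form.
Our inner motion is the Boomerang process~\cite{BGKR20}.
The closest algorithm is the proximal bouncy particle sampler of Chen, Chewi, Lu, and Zhang~\cite{CCLZ26}, which accelerates the Euclidean proximal sampler with a motion of this kind.
Our test-function argument follows the theory of hypocoercivity~\cite{DMS15,CLW23}.
Matrix weights, and the variance matrix that certifies an inscribed ellipsoid, are the basis of the barrier in~\cite{SZ26}. We use a regularized version and compute it by a different procedure.
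Other borrowed ideas are credited where they are used.

\section{Preliminaries}

\subsection{Basic setup and notation}

We assume $d\ge2$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide universal constants, and $\Otilde(\cdot)$ also hides polylogarithmic factors.
We write $|h|$ for the Euclidean norm, $\norm h_Q^2=h\tp Qh$, and $\norm h_\Omega=\inf\{t\ge0:h\in t\Omega\}$ for the gauge of a convex set $\Omega$.
The letter $G$ denotes a standard Gaussian vector in $\R^d$, and $\gamma$ denotes its law and density.
The target is $\pi_\theta\propto e^{-\theta\cdot x}\,\Ind_\K(x)$, and a distribution $\nu_0$ is $M$-warm if $\nu_0\le M\pi_\theta$.

\paragraph{Spectrahedra.}
We take $\K$ bounded, with $0$ in its interior. After removing the common kernel of the $A_i$ and applying a congruence, we may write
\[
 \K=\{x:S(x)\succeq0\},\qquad S(x)=I_m+\cA(x),\qquad \cA(x)=\sum_ix_iA_i .
\]
Then $\norm x_\K=\lambda_{\max}(-\cA(x))$.
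We call $\pi_\theta$ \emph{$R$-rounded} if its mean has norm at most $1/10$ and $I\preceq\Cov\pi_\theta\preceq R^2I$.

\paragraph{Cost model.}
We work in exact real arithmetic.
A \emph{Newton operation} consists of $O(d)$ products of $m\times m$ matrices, $O(1)$ matrix products whose three dimensions are $d,d,m^2$, and $O(1)$ spectral decompositions or products of $d\times d$ or $m\times m$ matrices.
This is the linear algebra needed to form and diagonalize the Hessian of $-\log\det S(x)$.

\subsection{Random local metrics and the lifted Dikin walk}\label{sec:walk}

The walk is defined for a density
\[
 \pi\propto e^{-U}\ \text{ on }\R^d,\qquad U(x)=\theta\cdot x+V(x),
\]
where $V$ is smooth, convex, and $\kappa$-Lipschitz. In the application, $V$ is a steep penalty for leaving $\K$.
Let $\rho^2$ be an upper bound on the Poincar\'e constant of $\pi$, and fix a step size $\tau\in(0,\rho]$.

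\begin{definition}[Probe]\label{def:probe}
A \emph{probe} is a Markov kernel $(x,y)\mapsto \mathsf p(\D w\mid x,y)$, where $x,y\in\R^d$, such that
\[
 \mathsf p(\D w\mid x,y)=\exp\bigl(\ell\cdot x-\tfrac12x\tp Cx\bigr)\,\mathsf p(\D w\mid 0,y).
\]
Here $\ell\in\R^d$ and $C\succeq0$ are functions of $(y,w)$, and $C$ is bounded.
The \emph{local metric} of the probe is $Q=\tau^{-2}I+C$.
\end{definition}

Differentiating $\int\mathsf p(\D w\mid x,y)=1$ twice in $x$ gives
\begin{equation}\label{eq:score}
 \E[\ell-Cx\mid x,y]=0,\qquad \E[(\ell-Cx)(\ell-Cx)\tp\mid x,y]=\E[C\mid x,y].
\end{equation}
Let $\bar\mu$ be the law of $(x,y,w,\xi)$, where $x\sim\pi$, $y\sim\Normal(x,\tau^2I)$, $w\sim\mathsf p(\cdot\mid x,y)$, and $\xi\sim\gamma$ is independent of the rest.
Under $\bar\mu$, the conditional density of $(x,\xi)$ given $(y,w)$ is proportional to
\begin{equation}\label{eq:posterior}
 \exp\bigl(-\tfrac12\norm{x-c}_Q^2-V(x)-\tfrac12|\xi|^2\bigr),\qquad c=Q^{-1}(\tau^{-2}y+\ell-\theta).
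\end{equation}
Thus $Q$ can adapt to the location of $x$ and still be constant in the conditional law. For this reason the walk needs no Metropolis filter.

\paragraph{Lifted Dikin walk.}
The state is $z=(x,a,b)\in\R^{3d}$, and we set $\mu=\pi\otimes\gamma\otimes\gamma$. Define a kernel $P$ as follows.
\begin{enumerate}
\item Set $y=x-\tau a$ and $\xi=b$. Draw $w\sim\mathsf p(\cdot\mid x,y)$, and compute $Q$, $c$, and $\Gamma=(\tau^2Q)^{-1/2}\preceq I$.
\item With probability $1/3$ each, perform a flight, a flight followed by friction, or friction alone.
\begin{itemize}
\item \emph{Flight.} Draw $T\sim\mathrm{Exp}(1)$. For time $T$, follow $\dot x=Q^{-1/2}\xi$ and $\dot\xi=-Q^{1/2}(x-c)$. At rate $(n\cdot\xi)_+$, where $n=Q^{-1/2}\nabla V(x)$, reflect $\xi$ in the hyperplane $n^\perp$.
\item \emph{Friction.} Replace $\xi$ by $\Gamma\xi+(I-\Gamma^2)^{1/2}G$.
\end{itemize}
\item Let $t=T$ if there was a flight, and $t=0$ otherwise. With $v=(x-y)/\tau$, move to
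\[
 \mathsf Z_t(x,y,\xi)=(x,\ v\cos t-\xi\sin t,\ v\sin t+\xi\cos t).
\]
\end{enumerate}
If $C$, $\theta$, and $V$ vanish, a flight rotates $(v,\xi)$ and Step~3 undoes the rotation. In that case $x$ moves while the momenta $a,b$ are unchanged.

After a linear change of variables, the flight is the Boomerang process without refreshment, so it preserves~\eqref{eq:posterior}~\cite{BGKR20}. Friction also preserves~\eqref{eq:posterior}, and each $\mathsf Z_t$ pushes $\bar\mu$ forward to $\mu$. Hence $P$ preserves $\mu$.
The \emph{lifted Dikin walk} is
\[
 \cT=(1-p)P+p\,\Pi,\qquad p=\frac{\tau}{2\rho},
\]
where $\Pi$ keeps $x$ and redraws $(a,b)$.

\subsection{Regularity conditions for mixing}

The analogue for $V$ of the symmetrized body $(\K-x)\cap(x-\K)$ is the symmetric convex set
\[
 B_x=\{h:V(x+h)+V(x-h)-2V(x)\le1\}.
\]
Its gauge $\norm h_x$ is a seminorm, and $\norm h_x\le2\kappa|h|$.

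\begin{definition}[Regular probe]\label{def:regular}
Let $\bar\nu,\Lambda\ge1$. A probe is \emph{$(\bar\nu,\Lambda,\delta)$-regular} if (i) always holds, and (ii) and (iii) hold outside an event of $\bar\mu$-probability at most $\delta$:
\begin{enumerate}[label=(\roman*)]
\item $\tau^2\norm C_\op\le\bar\nu$;
\item $\norm h_C^2\le\bar\nu$ and $|\nabla V(x)\cdot h|\le\Lambda$ for every $h\in B_x$;
\item $\norm{\nabla V(x)}_{Q^{-1}}\le\Lambda$.
\end{enumerate}
\end{definition}

Condition (ii) corresponds to the outer inclusion in the $\bar\nu$-symmetry of~\cite{LLV20,CK26}. It is imposed on $C$ and not on all of $Q$, which allows $\bar\nu\ll d$.
Condition (iii) corresponds to the inner inclusion, and it controls the number of reflections.

\section{Main results}

\subsection{Accelerated mixing with a random local metric}

\begin{theorem}[Mixing of the lifted Dikin walk]\label{thm:mixing}
In the setting of \S\ref{sec:walk}, let $M\ge1$ and $\veps\in(0,1/2)$, and put
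$L_0=\log\frac{eM\bar\nu\Lambda(1+\kappa\rho)\rho}{\tau\veps}$.
Suppose that the probe is $(\bar\nu,\Lambda,e^{-C_0L_0})$-regular, where $C_0$ is a sufficiently large universal constant.
There is an explicit random integer $N$, independent of the walk, such that
\[
 N\lesssim L_0^2\Bigl(\frac{\Lambda^2\rho}{\tau}+\bar\nu\Bigr)
 \qquad\text{and}\qquad
 \bigl\lVert\E[\nu_0\cT^N]-\nu_0(\R^{3d})\,\mu\bigr\rVert_{L^1}\le\veps
\]
for every nonnegative measure $\nu_0\le M\mu$.
Outside an event of measure $\veps$, these steps can be simulated with at most one call to the probe and an expected $O(\Lambda\sqrt{L_0})$ evaluations of $\nabla V$ per step.
\end{theorem}

The dimension does not appear in this bound. The corresponding bound for the Metropolized walk is $\Otilde(d\bar\nu)$~\cite[Theorem~1]{CK26}, where $\bar\nu$ refers to the whole metric.

\subsection{Symmetrization about a typical point}

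\begin{theorem}[Gaussian measure of the symmetrized body]\label{thm:geometry}
Let $L\ge C_0\log(ed)$ for a sufficiently large universal constant $C_0$.
Let $\Omega\subset\R^d$ be a convex body that contains the ball of radius $1/4$ about $0$ and satisfies $\E\norm G_\Omega\le L$.
Let $\nu$ be a log-concave probability density on $\Omega$ with $\sup_\Omega\nu\le e^{20dL}\inf_\Omega\nu$.
Then, for every $\sigma>0$, with probability at least $1-e^{-L}$ over $x\sim\nu$,
\[
 -\log\Prob_G\Bigl(x+\sigma G\text{ and }x-\sigma G\text{ lie in }\bigl(1+\tfrac1{2d}\bigr)\Omega\Bigr)\lesssim L^5(1+\sigma^2d^2).
\]
\end{theorem}

By Fact~\ref{fact:iso} below, the theorem applies to the uniform distribution on every isotropic convex body.
The cube might suggest that $\sigma^2d^2$ can be replaced by $\sigma d$. Curvature rules this out: for the ball of radius $\sqrt d$ and $\sigma=4/\sqrt d$, the left side is of order $d$ with constant probability.

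\subsection{Sampling from spectrahedra and truncated PSD cones}

\begin{theorem}[Sublinear sampling of spectrahedra]\label{thm:main}
Let $\K\subset\R^d$ be a bounded spectrahedron defined by $m\times m$ matrices, and suppose that $\pi_\theta$ is $R$-rounded.
Given $\veps\in(0,1/2)$ and one sample from an $M$-warm distribution, one can generate a point whose law is within total-variation distance $\veps$ of $\pi_\theta$, using an expected
\[
 O\Bigl((Rd)^{2/3}\log^{16}\frac{dmRM}{\veps}\Bigr)\quad\text{Newton operations.}
\]
\end{theorem}

We have not optimized the logarithmic factor.
Linear inequalities are $1\times1$ blocks of the matrix inequality, so the setting of~\cite[Corollary~3]{CK26} is the special case $d=n(n+1)/2$, $m=n+k$ below.

\begin{corollary}[Truncated PSD cones]
Let $\K=\{X\in\mathbb S^n:X\succeq0,\ \inner{A_i,X}\ge b_i\text{ for }i\le k\}$ be bounded and full-dimensional.
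Given affine coordinates in which an exponential target on $\K$ is $O(1)$-rounded, and an $M$-warm start, the target can be sampled to accuracy $\veps$ with an expected $O(n^{4/3}\log^{16}(nkM/\veps))$ Newton operations.
\end{corollary}

\section{Proof of Theorem~\ref{thm:mixing} via a singular-value bound}

The walk is not reversible, and a conductance argument would not detect the effect of momentum. We instead bound $\norm{(I-\cT^*)g}_2$ from below, where $\cT^*$ is the adjoint in $L^2(\mu)$. Such a bound controls time averages; see Chatterjee~\cite{Cha23}.
To prove it, we test $g$ against a function built from the gradient of the solution of a Poisson equation.
The main point is that this gradient is small in the seminorm $\norm\cdot_x$. By condition (ii), the Dikin part of the metric then has little effect on motion along it.

\subsection{A Hardy-type inequality and the singular-value bound}

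Let $\cL=\Delta-\nabla U\cdot\nabla$ and $\cR=(\rho^{-2}-\cL)^{-1}$, acting on $L^2(\pi)$.

\begin{fact}[Resolvent estimates; see {\cite{BGL14}}]\label{fact:resolvent}
The operator $-\cL\cR$ lies between $0$ and $I$, and is at least $I/2$ on mean-zero functions. For bounded $f$ and $u=\cR f$,
\[
 \norm u_\infty\le\rho^2\norm f_\infty,\qquad
 \norm{\nabla u}_2\le\rho\norm f_2,\qquad
 \E_\pi\norm{\nabla^2u}_\F^2\le\norm f_2^2,\qquad
 \norm{\nabla u}_\infty\le2\rho\norm f_\infty .
\]
\end{fact}

The operator bounds and the second estimate come from the spectral theorem, and the first estimate comes from the Markov property. The last two use convexity of $U$, through Bochner's formula and the bound $|\nabla e^{t\cL}f|\le\norm f_\infty/\sqrt{2t}$.

\begin{lemma}[Weak-type Hardy inequality]\label{lem:hardy}
For $f\in C_c^\infty(\R^d)$, $u=\cR f$, and $\lambda>0$,
\[
 \pi\bigl(\norm{\nabla u(x)}_x>\lambda\bigr)\le\frac{45\,\norm f_2^2}{\lambda^2}.
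\]
\end{lemma}

\begin{lemma}[Singular-value bound]\label{lem:singular}
Under the assumptions of Theorem~\ref{thm:mixing}, there is an integer $n_0\asymp L_0(\Lambda^2\rho/\tau+\bar\nu)$ such that
\[
 \norm g_2\le\frac{n_0}4\,\norm{(I-\cT^*)g}_2
\]
for every mean-zero $g\in L^2(\mu)$ with $\norm g_\infty\le(M/\veps)\norm g_2$.
\end{lemma}

We first deduce the theorem and then prove the two lemmas.

\subsection{Proof of Theorem~\ref{thm:mixing}}

\begin{proof}
Let $\overline\cT=n_0^{-1}\sum_{j=0}^{n_0-1}\cT^j$. Suppose that $h$ has mean zero and $\norm h_\infty\le M$, and put $g=\overline\cT^{\,*}h$.
Then $\norm g_\infty\le M$, $\norm g_2\le\norm h_2$, and by telescoping $\norm{(I-\cT^*)g}_2\le2\norm h_2/n_0$.
By Lemma~\ref{lem:singular}, either $\norm g_2\le\veps$ or $\norm g_2\le\norm h_2/2$.
Start from $h=\D\nu_0/\D\mu-\nu_0(\R^{3d})$ and repeat $\lceil\log_2(M/\veps)\rceil$ times.
This proves the mixing bound, with $N$ the sum of that many independent uniform elements of $\{0,\dots,n_0-1\}$.

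Between reflections, a flight is an explicit rotation.
Cap the reflection rate at $r\Lambda$. The capped process is simulated exactly by thinning a Poisson process of rate $r\Lambda$, with one evaluation of $\nabla V$ per point.
It can be coupled with the true process until the excess rate first causes a reflection.
The law of the true state is always at most $M\mu$. Under $\bar\mu$, the Gaussian $\xi$ is independent of $(x,y,w)$, and $|n|\le\tau\kappa$.
By condition (iii), the event that the coupling first fails in a given step therefore has measure at most
\[
 M\,\E_{\bar\mu}(n\cdot\xi-r\Lambda)_+\le M\bigl(\Lambda e^{-r^2/2}+e^{-C_0L_0}\tau\kappa\bigr).
\]
For a suitable $r\asymp\sqrt{L_0}$, the sum over all steps is at most $\veps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hardy}}

We treat the case of bounded $\cL u$ by a contact-set argument, as in Cabr\'e's proof of the isoperimetric inequality~\cite{Cab08}.
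We reduce to that case by a penalized obstacle problem. Ouyang, Spector, and Stockdale~\cite{OSS26} used a decomposition of this kind for the Riesz transform.

\begin{proof}
\emph{Bounded case.}
Let $v$ be a bounded $C^2$ function with $|\cL v|\le1$ and $\E_\pi\cL v=0$. Put
\[
 D_v(x)=V(x+\nabla v(x))-V(x)-\nabla V(x)\cdot\nabla v(x)\ge0 .
\]
For each $y\in\R^d$, the function $v(x)+|x-y|^2/2$ attains its minimum. At a minimizer, $y=x+\nabla v(x)$ and $I+\nabla^2v(x)\succeq0$.
The area formula and the inequality $1+s\le e^s$ give
\[
 1\le\int_{\{I+\nabla^2v\succeq0\}}\pi(x+\nabla v)\det(I+\nabla^2v)\,\D x\le\E_\pi e^{\cL v-D_v}.
\]
Also $\E_\pi e^{\cL v}\le1+\norm{\cL v}_2^2$. Subtracting yields $e^{-1}\E_\pi(1-e^{-D_v})\le\norm{\cL v}_2^2$, and hence $\pi(D_v>1/2)\le8\norm{\cL v}_2^2$.
The same holds for $-v$. Since $D_v+D_{-v}$ is the second difference that defines $B_x$,
\begin{equation}\label{eq:abp}
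 \pi\bigl(\norm{\nabla v(x)}_x>1\bigr)\le16\,\norm{\cL v}_2^2 .
\end{equation}

\emph{Decomposition.}
Fix $\eta>0$. Let $j$ be the convex function with $j(0)=0$ and $j'(s)=\lambda\max\{-1,\min\{1,s/\eta\}\}$.
Let $u_2$ minimize the coercive convex functional
\[
 \E_\pi\bigl[\tfrac12|\nabla u_2|^2+\tfrac12\rho^{-2}u_2^2+j(u_2)-fu_2\bigr]
\]
over $H^1(\pi)$, and put $f_1=j'(u_2)$. The Euler--Lagrange equation is $(\rho^{-2}-\cL)u_2+f_1=f$, so $u=u_1+u_2$ with $u_1=\cR f_1$.
Testing the equation against $f_1$ and using $u_2f_1\ge0$ gives
\[
 \norm{f_1}_2^2+\frac\lambda\eta\,\E_\pi\bigl[|\nabla u_2|^2\,\Ind_{|u_2|<\eta}\bigr]\le\norm f_2\norm{f_1}_2 .
\]
In particular $\norm{f_1}_2\le\norm f_2$. Since $|f_1|=\lambda$ on $\{|u_2|\ge\eta\}$ and $\norm h_x\le2\kappa|h|$, we obtain
\begin{equation}\label{eq:u2}
 \pi\bigl(\norm{\nabla u_2(x)}_x>\lambda\bigr)\le\frac{\norm f_2^2}{\lambda^2}+\frac{4\kappa^2\eta\norm f_2^2}{\lambda^3}.
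\end{equation}

As $f-f_1$ is bounded, interior elliptic regularity gives $u_2\in C^1$. Thus $f_1$ is locally Lipschitz, and $u_1\in C^2$ by the Schauder estimates.
By Fact~\ref{fact:resolvent}, $u_1$ is bounded, $|\cL u_1|=|\rho^{-2}u_1-f_1|\le2\lambda$, and $\norm{\cL u_1}_2\le\norm f_2$.
So~\eqref{eq:abp} applies to $v=u_1/(2\lambda)$ and gives $\pi(\norm{\nabla u_1(x)}_x>2\lambda)\le4\norm f_2^2/\lambda^2$.
Add~\eqref{eq:u2} and let $\eta\to0$ to get $\pi(\norm{\nabla u(x)}_x>3\lambda)\le5\norm f_2^2/\lambda^2$. Replacing $\lambda$ by $\lambda/3$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:singular}}

\begin{proof}
Normalize $\norm g_2=1$, and set
\[
 f=\E_\mu[g\mid x],\qquad s=\norm{g-f}_2,\qquad \cD=\inner{g,(I-P)g},\qquad \veps_0=\norm{(I-\cT^*)g}_2 .
\]
Then $(1-p)\cD+ps^2=\inner{g,(I-\cT)g}\le\veps_0$ and $(1-p)(I-P^*)g=(I-\cT^*)g-p(g-f)$. Since $p\le1/2$,
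\begin{equation}\label{eq:small}
 \cD\le2\veps_0,\qquad s^2\le\veps_0/p,\qquad \norm{(I-P^*)g}_2\le2\veps_0+2ps .
\end{equation}

\paragraph{The test function.}
Choose $\tilde f\in C_c^\infty$ with $\norm{\tilde f}_\infty\le M/\veps$ and $\norm{\tilde f-f}_2\le1/10$. Let
\[
 u=\cR\tilde f,\qquad\phi=\nabla u,\qquad H=\nabla^2u,\qquad\Theta(x,a,b)=\tau^{-1}\phi(x)\cdot b .
\]
Since $\norm f_2^2=1-s^2$, Fact~\ref{fact:resolvent} gives
\begin{equation}\label{eq:test}
 -\E_\pi[f\,\cL u]\ge\frac25-\frac{s^2}2,\qquad \norm{\cL u}_2^2+\E\norm H_\F^2\lesssim1,\qquad\norm\Theta_2\lesssim\frac1p .
\end{equation}
It also gives $|\phi|\le2\rho M/\veps$, so $\norm{\phi(x)}_x\le4\kappa\rho M/\veps$. Integrating the tail bound of Lemma~\ref{lem:hardy} up to this level yields $\E\norm{\phi(x)}_x^2\lesssim L_0$.
Now use condition (ii) where it holds. On the exceptional event, use condition (i), $|\nabla V|\le\kappa$, and the bound on $|\phi|$. This gives
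\begin{equation}\label{eq:hardy-use}
 \E_{\bar\mu}\norm\phi_C^2\lesssim\bar\nu L_0,\qquad \E_\pi(\phi\cdot\nabla V)^2\lesssim\Lambda^2L_0 .
\end{equation}
We will show that
\begin{equation}\label{eq:key}
 \bigl|3\inner{g,(P-I)\Theta}-\E_\pi[f\,\cL u]\bigr|\lesssim\Lambda\sqrt{L_0}\,s+\sqrt{(\bar\nu+\Lambda^2)L_0\,\cD}.
\end{equation}
By~\eqref{eq:small} and~\eqref{eq:test}, $|\inner{g,(P-I)\Theta}|\lesssim\veps_0/p+s$.
If $\veps_0L_0(\Lambda^2/p+\bar\nu)$ were below a small universal constant, then~\eqref{eq:small} and~\eqref{eq:key} would contradict the first inequality in~\eqref{eq:test}.
Thus~\eqref{eq:key} implies the lemma.

\paragraph{Evolution along a flight.}
Start from $Z_0\sim\mu$, and let $(x_t,\xi_t)$ be the flight. Put $Z_t=\mathsf Z_t(x_t,y,\xi_t)$, and let $Z_t'$ be the same point with friction applied to $\xi_t$.
For every fixed $t$, the tuple $(x_t,y,w,\xi_t)$ has law $\bar\mu$. Define
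\[
 \psi=Q^{1/2}\phi,\qquad A=\tau^{-1}\phi\cdot v,\qquad B=\psi\cdot\xi,\qquad r_j=\psi\tp(I-\Gamma^j)\xi\quad(j=1,2),
\]
and $\widehat\Theta=A\sin t+B\cos t$. We write $F(t)$ for the value of a function $F$ along the flight at time $t$.
Since $\tau^{-1}\phi=\Gamma\psi$, we have $\Theta(Z_t)=\widehat\Theta(t)-r_1(t)\cos t$. Averaged over the friction noise, $\Theta(Z_t')$ equals $\widehat\Theta(t)-r_2(t)\cos t$.
Summing over the three options in Step~2,
\begin{equation}\label{eq:three}
 3\inner{g,(P-I)\Theta}=\E\Bigl[g(Z_0)\Bigl(2\bigl(\widehat\Theta(T)-\widehat\Theta(0)\bigr)-(r_1+r_2)(T)\cos T+(3r_1-r_2)(0)\Bigr)\Bigr].
\end{equation}

Let $\cG$ be the generator of the flight. Put $\hat n=n/|n|$, or any unit vector if $n=0$. Using $\dot x=\tau\Gamma\xi$ and $\psi\cdot n=\phi\cdot\nabla V$, we compute
\begin{align*}
 \cG A&=v\tp H\Gamma\xi+B-r_2,\\
 \cG B&=\xi\tp\Gamma^{-1}H\Gamma\xi-\phi\tp Q(x-c)-2(\hat n\cdot\xi)_+^2\,\phi\cdot\nabla V .
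\end{align*}
By~\eqref{eq:posterior}, $\phi\tp Q(x-c)=A+\theta\cdot\phi-\phi\cdot(\ell-Cx)$. Also $\Tr(\Gamma^{-1}H\Gamma)=\Delta u$.
With the notation $[\![K]\!]=\xi\tp K\xi-\Tr K$, it follows that
\[
 (\partial_t+\cG)\widehat\Theta=(A+\cG B)\cos t+(\cG A-B)\sin t=\cL u\,\cos t+e_1+e_2+e_3,
\]
where
\begin{align*}
 e_1&=\Bigl([\![H\Gamma]\!]-\bigl(2(\hat n\cdot\xi)_+^2-1\bigr)\phi\cdot\nabla V\Bigr)\cos t+v\tp H\Gamma\xi\,\sin t,\\
 e_2&=\phi\cdot(\ell-Cx)\cos t,\\
 e_3&=[\![(\Gamma^{-1}-I)H\Gamma]\!]\cos t-r_2\sin t .
\end{align*}
A flight conserves $\norm{x-c}_Q^2+|\xi|^2$, so it stays in a compact set and Dynkin's formula applies.
As $T$ is an independent $\mathrm{Exp}(1)$ variable, $\E\int_0^TF(t)\,\D t=\E F(T)$. Hence
\begin{equation}\label{eq:dynkin}
 \E\bigl[g(Z_0)\bigl(\widehat\Theta(T)-\widehat\Theta(0)\bigr)\bigr]=\E\bigl[g(Z_0)\bigl(\cL u(x_T)\cos T+(e_1+e_2+e_3)(T)\bigr)\bigr].
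\end{equation}

\paragraph{Terms damped by friction.}
By stationarity,
\[
 6\cD=\E\bigl(g(Z_T)-g(Z_0)\bigr)^2+\E\bigl(g(Z_T')-g(Z_0)\bigr)^2+\E\bigl(g(Z_0')-g(Z_0)\bigr)^2 .
\]
Let $\mathsf O$ be the friction operator, acting on $\xi$ with $(x,y,w)$ fixed, and let $g_t=g\circ\mathsf Z_t$.
For both $t=0$ and $t=T$, the last identity gives
\[
 \E[g_t(I-\mathsf O)g_t]=\tfrac12\E\bigl(g(Z_t')-g(Z_t)\bigr)^2\lesssim\cD .
\]
The operator $\mathsf O$ is self-adjoint on $L^2(\gamma)$, and $0\preceq\mathsf O\preceq I$. Put $\norm e_-^2=\E_\xi[e\,(I-\mathsf O)^{-1}e]$, which is at least $\E_\xi e^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:friction}
 \bigl|\E[g(Z_t)\,e(t)]\bigr|\lesssim\bigl(\cD\;\E\norm e_-^2\bigr)^{1/2}\qquad\text{for }t\in\{0,T\}.
\end{equation}

Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i\in(0,1]$. Then $\mathsf O\xi_i=\gamma_i\xi_i$ and $\mathsf O(\xi_i\xi_j-\delta_{ij})=\gamma_i\gamma_j(\xi_i\xi_j-\delta_{ij})$, and the eigenvalues of $\tau^2C$ are $(1-\gamma_i^2)/\gamma_i^2$. With the convention $0/0=0$,
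\begin{align*}
 \norm{r_j}_-^2&=\sum_i\frac{(1-\gamma_i^j)^2}{1-\gamma_i}\,\psi_i^2\le2\sum_i(1-\gamma_i^2)\psi_i^2=2\norm\phi_C^2,\\
 \bigl\lVert[\![(\Gamma^{-1}-I)H\Gamma]\!]\bigr\rVert_-^2&\le2\sum_{i,j}\frac{(1-\gamma_i)^2\gamma_j^2}{\gamma_i^2(1-\gamma_i\gamma_j)}\,H_{ij}^2\le2\tau^2\norm C_\op\norm H_\F^2 .
\end{align*}
By condition (i), \eqref{eq:test}, and~\eqref{eq:hardy-use}, we get $\E\norm e_-^2\lesssim\bar\nu L_0$ for each $e\in\{r_1,r_2,e_3\}$.

\paragraph{The remaining terms.}
Under $\bar\mu$, the vector $v$ is standard Gaussian and independent of $x$. Hence $\E(v\tp H\Gamma\xi)^2\le\E|Hv|^2=\E\norm H_\F^2$.
Together with $\E_\xi[\![H\Gamma]\!]^2\le2\norm H_\F^2$ and~\eqref{eq:hardy-use}, this gives $\E e_1^2\lesssim\Lambda^2L_0$.
Since $e_1$ has mean zero in $\xi$, it is orthogonal to $f(x)$. Therefore
\[
 \bigl|\E[g(Z_T)e_1(T)]\bigr|\lesssim\Lambda\sqrt{L_0}\,s .
\]
By~\eqref{eq:score}, $\E e_2^2\le\E\norm\phi_C^2\lesssim\bar\nu L_0$, and $e_2$ has conditional mean zero given $(x,y,\xi)$. The function $g_t$ does not depend on $w$, so $\E[g(Z_T)e_2(T)]=0$.
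Finally, $\E\cos T=1/2$ gives
\[
 \E[g(Z_T)\,\cL u(x_T)\cos T]=\tfrac12\,\E_\pi[f\,\cL u].
\]

Insert~\eqref{eq:dynkin} into~\eqref{eq:three}. In every term evaluated at time $T$, replace $g(Z_0)$ by $g(Z_T)$.
These terms have second moments $O((\bar\nu+\Lambda^2)L_0)$, so the replacement costs $O(\sqrt{(\bar\nu+\Lambda^2)L_0\cD})$.
The preceding estimates and~\eqref{eq:friction} now give~\eqref{eq:key}.
\end{proof}

\section{Proof of Theorem~\ref{thm:geometry} via optimal transport}

We bound the quantity in the theorem by a convex function, a Gaussian version of the entropic barrier~\cite{BE19}.
After averaging over scales, this function is strongly curved in many directions wherever it is large.
We then show that such curvature is rare, using integration by parts with the inverse Hessian of a Brenier potential. The underlying diffusion operator was studied by Kolesnikov~\cite{Kol14}.

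\subsection{A Gaussian entropic barrier}

Let $\Omega_+=(1+\frac1{2d})\Omega$. For $x$ in the interior of $\Omega_+$ and $t>0$, define
\[
 \Phi_t(x)=\min\bigl\{\KL\bigl(q\,\|\,\Normal(x,tI)\bigr):q\text{ is a probability measure on }\Omega_+\text{ with mean }x\bigr\}.
\]
The minimizer is $q_{t,x}\propto e^{\vartheta\cdot z-|z|^2/(2t)}\Ind_{\Omega_+}(z)$, where $\vartheta$ is the unique vector that makes the mean equal to $x$.
Put $D_t(x)=I-t^{-1}\Cov q_{t,x}$. The Brascamp--Lieb inequality gives $0\preceq D_t\preceq I$.

\begin{lemma}\label{lem:barrier}
The function $\Phi_t(x)$ is nonnegative, smooth in $(t,x)$, and convex in $x$. For $x\in\Omega$ and $y\in\R^d$:
\begin{enumerate}[label=(\alph*)]
\item $\nabla^2\Phi_t\succeq D_t/t$ and $\partial_t\Phi_t=\Tr D_t/(2t)$;
\item $\nabla\Phi_t\cdot y\le2d\,\norm y_\Omega\Tr D_t$;
\item $\Phi_{t_0}\le1$ for $t_0=1/(128d^3)$;
\item $-\log\Prob(x+\sigma G\in\Omega_+,\ x-\sigma G\in\Omega_+)\le2\Phi_{2\sigma^2}(x)$.
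\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Phi_t(x)+|x|^2/(2t)$ is the Legendre transform of
\[
 \vartheta\mapsto\log\int_{\Omega_+}(2\pi t)^{-d/2}e^{\vartheta\cdot z-|z|^2/(2t)}\,\D z .
\]
Hence $\Phi_t$ is smooth, $\nabla\Phi_t=\vartheta-x/t$, and $\nabla^2\Phi_t=t^{-1}((I-D_t)^{-1}-I)\succeq D_t/t$.
The envelope theorem gives $\partial_t\Phi_t=\frac d{2t}-\frac1{2t^2}\Tr\Cov q_{t,x}$. This proves (a) and convexity.

For $z_0\in\Omega_+$, the field $(z-z_0)\,q_{t,x}(z)$ has nonnegative flux through $\partial\Omega_+$. By the divergence theorem,
\[
 0\le d+\E_{q_{t,x}}\bigl[(\vartheta-z/t)\cdot(z-z_0)\bigr]=\Tr D_t-\nabla\Phi_t\cdot(z_0-x).
\]
Taking $z_0=x+y/(2d\norm y_\Omega)$ proves (b).

The ball of radius $1/(8d)$ about $x$ lies in $\Omega_+$ and has $\Normal(x,t_0I)$-measure at least $1/2$. Conditioning the Gaussian on this ball proves (c).

For (d) we use a midpoint argument in the manner of Milman and Pajor~\cite{MP00}.
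Let $z,z'$ be independent with law $q_{2\sigma^2,x}$, and set $\bar z=(z+z')/2$ and $h=(z-z')/2$.
For two independent samples of $\Normal(x,2\sigma^2I)$, the corresponding $h$ has law $\Normal(0,\sigma^2I)$ and is independent of the midpoint.
Write $\beta(x)$ for the left side of (d). Since $\bar z\pm h\in\Omega_+$, the chain rule for relative entropy gives
\[
 2\Phi_{2\sigma^2}(x)\ge\E\,\KL\bigl(\mathrm{law}(h\mid\bar z)\,\|\,\Normal(0,\sigma^2I)\bigr)\ge\E\beta(\bar z).
\]
The function $\beta$ is convex by Pr\'ekopa's theorem, and $\E\bar z=x$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Two properties of the Brenier map}

\begin{fact}[Monotone change of variables {\cite[\S4]{McC97}}]\label{fact:mccann}
Let $\varphi$ be convex on an open convex set, and let $\nabla^2\varphi$ be its almost-everywhere Hessian. Then $\int F(\nabla\varphi)\det\nabla^2\varphi\le\int F$ for every measurable $F\ge0$.
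If $\nabla\varphi$ pushes a density $\nu$ forward to $\gamma$, then $\nu=\gamma(\nabla\varphi)\det\nabla^2\varphi$ holds $\nu$-almost everywhere.
\end{fact}

Let $y=\nabla\varphi(x)$ be the Brenier map from $\nu$ to $\gamma$, and put $J(x)=(\nabla^2\varphi(x))^{-1}$.
Let $k_s(x)$ be the number of eigenvalues of $J(x)$ that are smaller than $s$.

\begin{lemma}\label{lem:brenier}
Under the assumptions of Theorem~\ref{thm:geometry}:
\begin{enumerate}[label=(\alph*)]
\item if $\Psi$ is smooth and convex near $\Omega$, then $\E_\nu\Tr(J\nabla^2\Psi)\le\E_\nu[\nabla\Psi\cdot y]$;
\item if $0<s\le1/(4L)$, then $\E_\nu\bigl[2^{k_s}\Ind_{\norm y_\Omega\le2L}\bigr]\le e^{44L^2sd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Fact~\ref{fact:mccann} to $\varphi+t\Psi$ with $F=\gamma$ and $t>0$. Since $\det(I+tJ\nabla^2\Psi)\ge1+t\Tr(J\nabla^2\Psi)$,
\[
 \E_\nu\Bigl[e^{-t\nabla\Psi\cdot y-t^2|\nabla\Psi|^2/2}\bigl(1+t\Tr(J\nabla^2\Psi)\bigr)\Bigr]\le1 .
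\]
Rearrange, divide by $t$, and let $t\to0$ using Fatou's lemma.

For (b), put $\alpha=2Ls\le1/2$. Apply Fact~\ref{fact:mccann} with $F=\nu$ to the gradient map $x\mapsto(1-\alpha)x+s\nabla\varphi(x)$.
Its Jacobian is at least $(1-\alpha)^d\det(I+s\nabla^2\varphi)\ge e^{-2\alpha d}\,2^{k_s}$.
If $\norm y_\Omega\le2L$, then the image of $x$ is $(1-\alpha)x+\alpha\frac y{2L}$, and $\frac y{2L}\in\Omega$. By log-concavity, the density there is at least $e^{-20\alpha dL}\nu(x)$.
The expectation in (b) is therefore at most $e^{22\alpha dL}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geometry}}

\begin{proof}
The probability decreases with $\sigma$, so we may assume $\sigma\ge1/d$.
It is always at least $\Prob(|\sigma G|\le\frac1{8d})\ge\exp(-O(dL+d\sigma^2))$. This proves the theorem when $240\,dL^2\sigma^2>1$, so assume the opposite. Put
\[
 t_1=6\sigma^2,\qquad s=10\,dLt_1\le\frac1{4L},\qquad k=88L^2sd+10L\lesssim L^3(1+\sigma^2d^2).
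\]
Then $t_0\le2\sigma^2$ and $\log(t_1/t_0)\le L$.
The gauge $\norm\cdot_\Omega$ is $4$-Lipschitz. Gaussian concentration and Lemma~\ref{lem:brenier}(b) therefore show that the event
\[
 \cE=\{\norm y_\Omega\le2L,\ k_s\le k\}
\]
satisfies $\nu(\cE^c)\le2e^{-5L}$. Define
\[
 \Psi(x)=\int_{t_0}^{t_1}\Phi_t(x)\,\frac{\D t}t,\qquad F(x)=\int_{t_0}^{t_1}\Tr D_t(x)\,\frac{\D t}t\le dL .
\]
By Lemma~\ref{lem:barrier}(a), $\Phi_t$ increases with $t$, and $F=2(\Phi_{t_1}-\Phi_{t_0})$. With Lemma~\ref{lem:barrier}(c), this gives
\begin{equation}\label{eq:sandwich}
 \Phi_{2\sigma^2}\le\Psi\le L\,(F/2+1)\qquad\text{on }\Omega .
\end{equation}
Since $0\preceq D_t\preceq I$, we have $\Tr(JD_t)\ge s(\Tr D_t-k_s)$. Parts (a) and (b) of Lemma~\ref{lem:barrier} then give
\[
 \Tr(J\nabla^2\Psi)\ge\frac s{t_1}(F-Lk_s),\qquad\nabla\Psi\cdot y\le2d\,\norm y_\Omega F .
\]
Let $\Xi=\Tr(J\nabla^2\Psi)-\nabla\Psi\cdot y$ and $k_0=L(Lk+1)$.
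On $\cE\cap\{\Psi>k_0\}$, inequality~\eqref{eq:sandwich} forces $F>2Lk$, and so $\Xi\ge5dLF-4dLF\ge1$.
Almost everywhere on $\Omega$, we have $\Xi\ge-2d^2L\norm y_\Omega$.

Choose a smooth convex $\chi$ with $\chi'=0$ on $(-\infty,k_0]$ and $\chi'=1$ on $[k_0+1,\infty)$.
Since $\nabla^2(\chi\circ\Psi)\succeq\chi'(\Psi)\nabla^2\Psi$, Lemma~\ref{lem:brenier}(a) applied to $\chi\circ\Psi$ yields $\E_\nu[\chi'(\Psi)\,\Xi]\le0$. Therefore
\[
 \nu\bigl(\cE\cap\{\Psi\ge k_0+1\}\bigr)\le2d^2L\,\E_\nu\bigl[\norm y_\Omega\Ind_{\cE^c}\bigr]\lesssim d^2L^2e^{-5L/2}.
\]
Thus $\Psi\le k_0+1\lesssim L^5(1+\sigma^2d^2)$ with probability at least $1-e^{-L}$. The theorem follows from~\eqref{eq:sandwich} and Lemma~\ref{lem:barrier}(d).
\end{proof}

\section{Application to spectrahedra}

This section proves Theorem~\ref{thm:main}. In \S\ref{sec:penalty} we replace the constraint by a penalty. In \S\ref{sec:weights} we compute a metric from an estimate of the slack matrix. In \S\ref{sec:probe} we build a probe that refines this estimate, and we verify its regularity with Theorem~\ref{thm:geometry}.
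Throughout,
\[
 L=\Bigl\lceil C_1\log\frac{dmRM}\veps\Bigr\rceil
\]
for a sufficiently large universal constant $C_1$.

\subsection{Reduction to a Lipschitz potential}\label{sec:penalty}

\begin{fact}\label{fact:iso}
Let $X$ be a log-concave random vector in $\R^d$. Its Poincar\'e constant is $O(\norm{\Cov X}_\op\log d)$~\cite{Kla23}.
If $X$ is isotropic, then $\E\norm G\lesssim\log d\cdot\E\norm X$ for every gauge $\norm\cdot$, symmetric or not~\cite[Theorem~1.5 and Corollary~1.6]{BK25}.
\end{fact}

Let $\bar x$ be the mean of $\pi_\theta$. Each one-dimensional marginal of $\pi_\theta$ has density at most $1$ and mass at least $1/e$ on each side of its mean~\cite[\S5]{LV07}.
So $\K$ contains the ball of radius $1/e$ about $\bar x$. In particular, it contains $-\bar x$, $2\bar x$, and the ball of radius $1/4$ about $0$.
It follows that $\frac12(\K-\bar x)\subseteq\K$. Since $\Cov\pi_\theta\succeq I$, Fact~\ref{fact:iso} gives $\E\norm G_\K\le2\E\norm G_{\K-\bar x}\lesssim\log d$.

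The divergence theorem gives $\theta\cdot(\bar x-x)\le d$ for every $x\in\K$. Taking $x=2\bar x$ shows $\theta\cdot\bar x\ge-d$. Hence $\theta\cdot x\ge-2d$ on $\K$, and $|\theta|\le8d$.
Since $\K/2\subseteq\K$, a dilation gives $\E_{\pi_\theta}e^{\theta\cdot x/2}\le2^d$, and so $\pi_\theta(\theta\cdot x>4dL)\le e^{-L}$.
We append the block $1-\theta\cdot x/(4dL)$ to $S(x)$. This affects the target and the warm start only on events of probability at most $Me^{-L}$.
Keeping the notation $\K,\cA,m,\pi_\theta$ for the new problem, we have
\begin{equation}\label{eq:normal}
 \norm{\cA(h)}_\op\le4|h|,\qquad\E\norm{\cA(G)}_\op\le L,\qquad\sup_\K|\theta\cdot x|\le4dL,\qquad\E_{\pi_\theta}xx\tp\preceq3R^2I .
\end{equation}

Let $\eta=1/(32dL)$ and $q=\log(m+1)$, and define
\[
 V(x)=\frac1q\log\bigl(1+\Tr e^{-qS(x)/\eta}\bigr),\qquad V_0(x)=\frac1\eta\bigl(\norm x_\K-1\bigr)_+ .
\]
The function $V$ is smooth, convex, and $\kappa$-Lipschitz with $\kappa=128dL$. It satisfies $V_0\le V\le V_0+1$, and its gradient costs at most one Newton operation.
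Let $\pi\propto e^{-\theta\cdot x-V}$.

\begin{lemma}\label{lem:penalty}
We have $\pi_\theta\le2e\,\pi$ and $\E_\pi e^{V_0/2}\le2e$. The Poincar\'e constant of $\pi$ is at most $\rho^2$, where $\rho=RL$.
If $x\sim\pi$ is accepted with probability $e^{V(x)-1}\Ind_\K(x)$, then acceptance has probability at least $1/(2e)$, and the accepted point has law $\pi_\theta$.
\end{lemma}

\begin{proof}
Let $F\ge0$ be homogeneous of degree $0$ or $2$. By dilation and~\eqref{eq:normal}, for $t\ge0$,
\[
 \int_{(1+\eta t)\K}Fe^{-\theta\cdot x}\le e^{\eta t(d+2+4dL)}\int_\K Fe^{-\theta\cdot x}\le e^{t/4}\int_\K Fe^{-\theta\cdot x}.
\]
Since $e^{-V_0/2}=\int_0^\infty\frac12e^{-t/2}\,\Ind_{(1+\eta t)\K}\,\D t$, we get $\int Fe^{-\theta\cdot x-V_0/2}\le2\int_\K Fe^{-\theta\cdot x}$.
Taking $F=1$ and using $V\le1$ on $\K$, the normalizing constant of $\pi$ is between $1/e$ and $2$ times that of $\pi_\theta$.
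This gives the first claim and the claims on acceptance. It also gives $\E_\pi[Fe^{V_0/2}]\le2e\,\E_{\pi_\theta}F$.
Taking $F=(h\cdot x)^2$ shows $\norm{\Cov\pi}_\op\lesssim R^2$, and Fact~\ref{fact:iso} bounds the Poincar\'e constant.
\end{proof}

\subsection{Regularized matrix weights}\label{sec:weights}

For $Y\succ0$, write $X_Y(h)=Y^{-1/2}\cA(h)Y^{-1/2}$. Set
\[
 \beta=\frac1{256L^2},\qquad\omega=\frac{2L}\beta,\qquad\sigma^2=8\omega\tau^2\asymp L^3\tau^2 .
\]

\begin{lemma}[Matrix weights]\label{lem:weights}
Given $Y\succeq\frac1{4d}I$, one can compute a matrix $C(Y)\succeq0$ with $O(L)$ Newton operations such that:
\begin{enumerate}[label=(\alph*)]
\item $\norm{C(Y)}_\op\le d^2L^5$;
\item $\E X_Y(h)^2\preceq2\beta I$ for $h\sim\Normal\bigl(0,(\tau^{-2}I+C(Y))^{-1}\bigr)$;
\item with $E_Y=\{h:\norm{X_Y(h)}_\op\le2\}$, every $h\in E_Y$ satisfies $\norm h_{C(Y)}^2\lesssim L^3\bigl(1-\log\Prob(\sigma G\in E_Y)\bigr)$.
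\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_Y$. For a weight $W\succeq0$ in $\mathbb S^m$, define $C_W$ by $h\tp C_Wh=\Tr(WX(h)^2)$.
We construct $0=W_0\preceq W_1\preceq\dots\preceq W_L$. Given $W_i$, let
\[
 Q_i=\tau^{-2}I+C_{W_i},\qquad\Sigma_i=\E_{h\sim\Normal(0,Q_i^{-1})}X(h)^2=\sum_{j,k}(Q_i^{-1})_{jk}X(e_j)X(e_k),
\]
where $e_j$ are the coordinate vectors.
For $i\ge1$, let $P_i$ be the spectral projector of $\Sigma_{i-1}$ onto the eigenvalues above $i\beta/L$. Set $W_i=W_{i-1}+\lambda_iP_i$ with $\lambda_i=2^i/m$.
Each round costs $O(1)$ Newton operations.

Since $Q_i$ increases, $\Sigma_i$ decreases. Thus $(I-P_i)\Sigma_i(I-P_i)\preceq\frac{i\beta}LI$.
The matrix $\Sigma_i^{1/2}(I-P_i)\Sigma_i^{1/2}$ has the same norm, so
\[
 \Sigma_i\preceq\Sigma_i^{1/2}P_i\Sigma_i^{1/2}+\frac{i\beta}LI .
\]
Taking the trace against $P_{i+1}$ gives $\frac\beta L\Tr P_{i+1}\le\Tr(P_i\Sigma_i)$.
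By definition, $\lambda_i\Tr(P_i\Sigma_i)=\Tr((Q_i-Q_{i-1})Q_i^{-1})$. Using $1-s\le-\log s$, we obtain
\[
 \lambda_{i+1}\Tr P_{i+1}\le\omega\,\min\Bigl\{d,\ \log\frac{\det Q_i}{\det Q_{i-1}}\Bigr\}\qquad(1\le i<L).
\]
As $\lambda_L>\omega d$, this forces $P_L=0$, and so $\Sigma_L=\Sigma_{L-1}\preceq\beta I$.
Let $W=W_L$ and $\zeta=\log\det(I+\tau^2C_W)$. Summing the last display and using $\lambda_1\Tr P_1\le2$ gives $\Tr W\le2+\omega\zeta$.

Every $h\in E_Y$ satisfies $\norm h_{C_W}^2\le4\Tr W$. By Markov's inequality,
\[
 \Prob(\sigma G\in E_Y)\le e^{\Tr W/(4\omega)}\,\E\exp\Bigl(-\frac{\norm{\sigma G}_{C_W}^2}{16\omega}\Bigr)=e^{\Tr W/(4\omega)-\zeta/2}\le e^{1-\zeta/4}.
\]
This bounds $\zeta$, and hence $\Tr W$, and proves (c) for $C_W$.

Define $C(Y)$ by lowering the eigenvalues of $C_W$ that exceed $d^2L^5$ to that value. Then (a) and (c) hold, and
\[
 (\tau^{-2}I+C(Y))^{-1}\preceq Q_L^{-1}+d^{-2}L^{-5}I .
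\]
By~\eqref{eq:normal} and Gaussian concentration, $\E\norm{X(G)}_\op^2\le16d^2\,\E\norm{\cA(G)}_\op^2\le32d^2L^2$.
The second summand therefore adds at most $32L^{-3}I\preceq\beta I$ to $\Sigma_L$, which proves (b).
\end{proof}

\subsection{A probe for the slack matrix}\label{sec:probe}

Let $\widetilde S(x)=S(x)+\frac1dI$, the slack matrix of $(1+\frac1d)\K$.
The probe estimates $\widetilde S(x)$ in $L$ rounds. It treats $y$ as the average of $L$ independent observations of $x$ and uses one in each round.

Given $(x,y)$, draw independent standard Gaussians $G_1,\dots,G_L$ with average $\bar G$, and set $y_j=y+\tau\sqrt L\,(G_j-\bar G)$.
Start from $Y_1=e^{L/4}I$. For $j=1,\dots,L$:
\begin{enumerate}
\item Compute $C_j=C(Y_j)$ and $Q_j=\tau^{-2}I+C_j$.
\item Draw $o_j\sim\Normal(C_j^{1/2}x,LI)$, and set $\hat x_j=Q_j^{-1}(\tau^{-2}y_j+C_j^{1/2}o_j)$.
\item Set $Y_{j+1}=\frac12(Y_j+\widetilde S(\hat x_j))$ if this matrix is at least $\frac1{4d}I$. Otherwise set $Y_{j+1}=Y_j$.
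\end{enumerate}
The output is $w=(G_j,o_j)_{j\le L}$. The point $x$ enters only through the Gaussian densities of the $o_j$. So this is a probe in the sense of Definition~\ref{def:probe}, with
\[
 C=\frac1L\sum_jC_j,\qquad\ell=\frac1L\sum_jC_j^{1/2}o_j .
\]
One call costs $O(L^2)$ Newton operations.

\begin{lemma}\label{lem:probe}
The probe is $(\bar\nu,33L,e^{-L/4})$-regular with $\bar\nu\asymp L^{11}(1+\tau^2d^2)$.
\end{lemma}

\begin{proof}
Condition (i) follows from Lemma~\ref{lem:weights}(a).

\paragraph{Typical points.}
Let $\Omega=(1+\frac1{8d})\K=\{V_0\le4L\}$. By Lemma~\ref{lem:penalty}, $\pi(\Omega^c)\le2e^{1-2L}$.
By~\eqref{eq:normal}, the body $\Omega$ and the conditional law of $\pi$ on $\Omega$ satisfy the assumptions of Theorem~\ref{thm:geometry}. Define
\[
 \widetilde B_x=\{h:-\widetilde S(x)\preceq\cA(h)\preceq\widetilde S(x)\}=\{h:x\pm h\in(1+\tfrac1d)\K\}.
\]
Since $(1+\frac1{2d})\Omega\subseteq(1+\frac1d)\K$, that theorem bounds the Gaussian measure of $\widetilde B_x$ from below.
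Also $\norm{\widetilde S(x)}_\op\le2+4|x|$ and $\E_\pi|x|^2\lesssim R^2d$. Hence, with probability at least $1-e^{-L/3}$ over $x\sim\pi$,
\begin{equation}\label{eq:typical}
 V(x)\le4L+1,\qquad\tfrac7{8d}I\preceq\widetilde S(x)\preceq Y_1,\qquad-\log\Prob(\sigma G\in\widetilde B_x)\lesssim L^8(1+\tau^2d^2).
\end{equation}
Fix such a point $x$, and write $\widetilde S=\widetilde S(x)$.

\paragraph{Accuracy of the estimates.}
Under $\bar\mu$, given $x$, the vectors $y_j$ are independent with law $\Normal(x,L\tau^2I)$, as their covariances show.
The matrix $Y_j$ depends only on $(y_i,o_i)_{i<j}$. Conditionally on these, $\hat x_j-x\sim\Normal(0,LQ_j^{-1})$.
Lemma~\ref{lem:weights}(b) and the tail bound for matrix Gaussian series~\cite[Theorem~4.1]{Tro12} give
\[
 \Prob\bigl(\norm{X_{Y_j}(\hat x_j-x)}_\op>\tfrac14\bigr)\le2m\exp\Bigl(-\frac1{64L\beta}\Bigr)=2me^{-4L}.
\]
Assume that none of these $L$ events occurs. The total probability excluded so far is at most $e^{-L/4}$. In every round,
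\[
 \tfrac12\widetilde S+\tfrac38Y_j\preceq\tfrac12\bigl(Y_j+\widetilde S(\hat x_j)\bigr)\preceq\tfrac12\widetilde S+\tfrac58Y_j .
\]
In particular, the update in Step~3 is always made. By induction and~\eqref{eq:typical},
\begin{equation}\label{eq:tracking}
 Y_j\succeq\tfrac12\widetilde S\quad\text{for all }j,\qquad Y_L\preceq\tfrac43\widetilde S+(\tfrac58)^{L-1}Y_1\preceq2\widetilde S .
\end{equation}

\paragraph{Condition (ii).}
Let $h\in B_x$. Since $V\ge0$, we have $V(x\pm h)\le2V(x)+1\le32L$.
Convexity gives $|\nabla V(x)\cdot h|\le32L$. Moreover, $V_0(x\pm h)\le32L$ means exactly that $h\in\widetilde B_x$.
By~\eqref{eq:tracking}, $\widetilde B_x\subseteq E_{Y_j}$ for every $j$. Lemma~\ref{lem:weights}(c) and~\eqref{eq:typical} then give $\norm h_{C_j}^2\lesssim L^{11}(1+\tau^2d^2)$, and we average over $j$.

\paragraph{Condition (iii).}
Let $\norm h_Q\le1$. Since $Q\succeq Q_L/L$, we have $hh\tp\preceq LQ_L^{-1}$.
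Lemma~\ref{lem:weights}(b) then gives $X_{Y_L}(h)^2\preceq2L\beta I\preceq\frac14I$. By~\eqref{eq:tracking}, $h\in\widetilde B_x$.
Therefore $V(x\pm h)\le32L+1$, and convexity gives $|\nabla V(x)\cdot h|\le33L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $\tau=(R/d^2)^{1/3}\le\rho$. Then $\rho/\tau=L(Rd)^{2/3}$, and Lemma~\ref{lem:probe} gives $\bar\nu\asymp L^{11}(Rd)^{2/3}$ and $\Lambda=33L$.
Attach independent Gaussian momenta to the initial point. By Lemma~\ref{lem:penalty}, the resulting law is at most $2eM\mu$, apart from the mass discarded in \S\ref{sec:penalty}.

Apply Theorem~\ref{thm:mixing} with warmness $2eM$ and accuracy $\veps'=\veps/L^2$.
Here $L_0\lesssim\log(dRM/\veps)+\log L$, so $e^{-L/4}\le e^{-C_0L_0}$ when $C_1$ is large. The theorem therefore applies, with $N\lesssim L^{13}(Rd)^{2/3}$.

The algorithm runs at most $L$ stages. Each stage draws a fresh $N$, takes $N$ steps, and outputs the current $x$ with probability $e^{V(x)-1}\Ind_\K(x)$. If no stage produces an output, the algorithm returns $0$.
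For the exact walk, the sub-probability law of the surviving state remains at most $2eM\mu$, so Theorem~\ref{thm:mixing} applies at every stage.
By Lemma~\ref{lem:penalty}, the output measure of a stage is within $\veps'$ in $L^1$ of a multiple of $\pi_\theta$. The surviving mass is multiplied by at most $1-\frac1{2e}$, up to an additive $\veps'$.
Including the truncation in \S\ref{sec:penalty} and the simulation errors, the total error is $O(Me^{-L}+e^{-L/6}+L\veps')$, which is at most $\veps$.

Each step costs an expected $O(L^2)$ Newton operations. The total is $O(L^{16}(Rd)^{2/3})$.
\end{proof}

\end{document}
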